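# A One-Inequality Proof of the Sample Complexity Bound for Gaussian Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a latent factor model in which each observed variable has one parent amounts to finding a hidden partition of the variables. Ver Steeg and Galstyan proved a lower bound on the number of samples this requires in the Gaussian case. Their proof combines Fano's inequality, an entropy bound for Gaussian mixtures, an average over all partitions, and two determinant evaluations. We obtain the full bound, with a slightly better additive constant, by applying Jensen's inequality once to a weighted likelihood ratio. The only calculation specific to the model is the average of a list of eigenvalues with two distinct values. We also shorten the proof of their total correlation characterization of these models.

## 1 Introduction

Lower bounds for structure learning usually pass through the mutual information between an unknown structure and the data. This quantity involves the entropy of a mixture with one component per structure, so further work is needed to control it. Ver Steeg and Galstyan take this route to their main theorem [9, Thm. 2.1], a sample complexity bound for non-overlapping Gaussian latent factor models that stays finite as the number of observed variables grows.

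We give a proof of that theorem which is simpler in three ways.

1. **One inequality** Jensen's inequality for the logarithm replaces both Fano's inequality and the mutual information bound imported from [11]. No entropy or information-theoretic lemma is used.
2. **One structure at a time** We compare each model with the same explicit Gaussian. There is no mixture to analyze and no ensemble of covariance matrices to average.
3. **One-dimensional calculations** The two Gaussians being compared are diagonal in a common basis. We need no determinant identities, matrix inverses, or formula for the divergence between multivariate Gaussians.

The change of measure behind the argument is classical, and Sec. 4 gives its sources. The proof in Sec. A.1 is complete without them.

## 2 The sample complexity bound

We write $X=(X_1,\ldots,X_p)$ for the observed variables and $Z=(Z_1,\ldots,Z_m)$ for the latent ones. As in [9], they have a joint Gaussian density with mean zero, and brackets denote expectations. Logarithms are natural unless stated otherwise.

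**Definition (NGLF models)** A *non-overlapping Gaussian latent factor* (NGLF) model has a density of the form
$$
f(x,z)=\prod_{j=1}^m f(z_j)\prod_{i=1}^p f(x_i\mid z_{pa(i)}),
$$
where $pa(i)$ is the parent of variable $i$.

The lower bound concerns the following ensemble. Each factor has $p/m$ children, and $X_i=Z_{pa(i)}+\eta_i$. The variables $Z_j\sim\mathcal N(0,b)$ and $\eta_i\sim\mathcal N(0,a)$ are all independent, and the signal-to-noise ratio is $s=b/a>0$. The *structure* $\theta$ is the partition of $\{1,\ldots,p\}$ into groups with a common parent. The number of structures is
$$
M=\binom{p}{p/m,\ldots,p/m}\frac1{m!}.
$$
We assume $1<m<p$, since otherwise $M=1$ and there is nothing to recover.

How much data is needed to identify $\theta$? We allow any estimator based on $n$ independent samples of $X$, including randomized estimators that know $a$, $b$ and $m$. Error probability is averaged over a uniformly chosen structure, so the result also applies to worst-case error. Define
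$$
L=1+s\,\frac pm,\qquad
\lambda=1+s\,\frac{1-1/m}{1-1/p},\qquad
F=(p-1)\log\lambda-(m-1)\log L .
$$

**Theorem 2.1.** *We have $F>0$, and any estimator that recovers the structure with error probability at most $\epsilon$ satisfies*
$$
(1-\epsilon)\log M\;\le\;\frac{nF}{2}+\log\Big(2-\frac1M\Big). \tag{1}
$$
*In particular, with logarithms in base $e$ or base $2$,*
$$
n\;\ge\;
\frac{2\left((1-\epsilon)\log\left(\binom{p}{p/m,\ldots,p/m}\frac1{m!}\right)-1\right)}
{(p-1)\log\left(1+s\frac{1-1/m}{1-1/p}\right)-(m-1)\log\left(1+s\frac pm\right)}. \tag{2}
$$

We prove this in Sec. A.1. The idea is that every structure has variance $L$ along the all-ones direction. The other $p-1$ covariance eigenvalues (for $a=1$) have arithmetic mean $\lambda$ and product $L^{m-1}$. Replacing each of them by $\lambda$ erases all dependence on the structure, and lowers the expected log-likelihood by exactly $F/2$ per sample.

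**Agreement with the original bound** Eq. 2 is Thm. 2.1 of [9], that is, Eq. 10 of that paper with $M$ and $F$ written out. The denominator is defined there through the ensemble average $\bar\Sigma$ of the covariance matrices $\Sigma_\theta$. For $a=1$, this average has diagonal entries $1+s$ and off-diagonal entries $s(p/m-1)/(p-1)$, so its eigenvalues are $L,\lambda,\ldots,\lambda$. Since $\det\Sigma_\theta=L^m$, their denominator $\log\det\bar\Sigma-\log\det\Sigma_\theta$ equals our $F$. This comparison only confirms that the statements agree. Our proof does not use it.

**Asymptotics** For fixed $m$ and $s$, we have $\log M=p\log m+O(\log p)$ and $F=p\log(1+s(1-1/m))+O(\log p)$. As $p\to\infty$, the right side of Eq. 2 therefore tends to
$$
\frac{2(1-\epsilon)\log m}{\log(1+s(1-1/m))},
$$
which is the dimension-free limit found in [9].

## 3 Non-overlapping structure via total correlation

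The total correlation $TC(Z)$ is the Kullback–Leibler divergence from the joint law of $Z$ to the product of its marginals. Conditional total correlation is the same quantity for a conditional law, averaged over the conditioning variable. The learning algorithm in [9] rests on the following characterization, which is Thm. 3.2 there.

**Theorem 3.1.** *A joint Gaussian density for $X,Z$ is an NGLF model if and only if $TC(X|Z)+TC(Z)=0$ and $TC(Z|X_i)=0$ for every $i$.*

The original proof uses d-separation in one direction. In the other, it uses the conditional covariance formula and a rearrangement of densities. In Sec. A.2 we read both directions from the cross terms of a single square.

## 4 Related work

Both characterizing these models and bounding their sample complexity are contributions of Ver Steeg and Galstyan [9]. The later version of their paper [10] still obtains the bound by the technique of Wang, Wainwright and Ramchandran [11], and we know of no other earlier proof of Eq. 2. That technique bounds mutual information by a difference of log-determinants. Its standard derivation uses subadditivity of differential entropy, the Gaussian maximum entropy theorem, and the Gaussian entropy formula. Fano's inequality is then needed as a separate step.

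Versions of Fano's inequality with a freely chosen reference distribution are well known [1, 5, 6], and two short proofs are especially close to ours. Gerchinovitz, Ménard and Stoltz [5, Prop. 4] combine joint convexity, data processing, and an estimate for the binary divergence. Baraud [1] expresses the optimal success probability through a maximum of likelihood ratios, applies Jensen's inequality to a truncated convex function, and bounds the maximum by a sum. Either result could be combined with our Eq. 4, but the direct step in Eq. 5 avoids these reductions.

That step is the elementary half of the Donsker–Varadhan variational formula [4], applied to the event of correct recovery. Birgé [2] and Massart [7] used the variational formula to prove testing bounds. The constant $\log(2-1/M)$ is also known [5, Eq. 11], and we claim no new general testing inequality. Replacing the remaining eigenvalues of a covariance matrix by their mean is familiar from probabilistic PCA [8]. Our contribution is to combine these devices: one such fit serves every structure in the ensemble, and it gives the exact denominator of Eq. 2 with no analysis of the mixture.

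Eq. 2 is only a necessary condition. For the same ensemble, Bunea, Giraud, Royer and Verzelen [3, Thm. 3] show that the worst-case error of exact recovery exceeds $1/7$ when $s\le c(\log p)/n$, for a numerical constant $c>0$. The finite limit in Sec. 2 therefore does not imply that a fixed number of samples suffices for exact recovery in every dimension.

## 5 Conclusion

The sample complexity bound for non-overlapping Gaussian latent factor models follows from the spectrum of one covariance matrix and the concavity of the logarithm. The proof also explains the denominator of the bound. It is $p-1$ times the logarithm of the ratio between the arithmetic and geometric means of the eigenvalues that remain once the direction shared by all structures is removed.

## A Proofs

### A.1 Proof of Thm. 2.1

*Proof.* Rescale the data so that $a=1$, and fix a structure $\theta$. The covariance of $X$ is the identity plus $s$ times an all-ones block on each group. It multiplies vectors that are constant on each group by $L$, and it fixes vectors that sum to zero on each group. It therefore has an orthonormal eigenbasis $e_1,\ldots,e_p$ with $e_1=(1,\ldots,1)/\sqrt p$ and eigenvalues $v_1=\cdots=v_m=L$, $v_{m+1}=\cdots=v_p=1$. In particular,
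$$
\sum_{i=2}^p v_i=p-1+(m-1)\frac{sp}{m}=(p-1)\lambda,
\qquad
\prod_{i=2}^p v_i=L^{m-1}. \tag{3}
$$
Since $v_2,\ldots,v_p$ are not all equal, their arithmetic mean exceeds their geometric mean, so $F>0$.

Let $D=(X^{(1)},\ldots,X^{(n)})$ be the data and $f_\theta$ its density. Let $g$ be the density of $n$ independent centered Gaussian vectors with covariance $\lambda I+(L-\lambda)e_1e_1^\top$. This matrix does not depend on $\theta$, and in the basis above it is $\mathrm{diag}(L,\lambda,\ldots,\lambda)$. Both densities thus factor in the coordinates $Y_{t,i}=e_i\cdot X^{(t)}$, and their factors for $i=1$ coincide. Under $f_\theta$ we have $\langle Y_{t,i}^2\rangle=v_i$, so
$$
\Big\langle\log\frac{f_\theta(D)}{g(D)}\Big\rangle
=\frac12\sum_{t=1}^n\sum_{i=2}^p\Big\langle\log\frac{\lambda}{v_i}+\frac{Y_{t,i}^2}{\lambda}-\frac{Y_{t,i}^2}{v_i}\Big\rangle
=\frac n2\sum_{i=2}^p\Big(\log\frac{\lambda}{v_i}+\frac{v_i}{\lambda}-1\Big)
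=\frac{nF}{2}, \tag{4}
$$
where the last equality is Eq. 3.

Now draw $\theta$ uniformly and $D$ from $f_\theta$. Let $W(\theta,D)$ equal $M$ if the estimator returns $\theta$ on data $D$, and $1$ otherwise. Set
$$
R=W(\theta,D)\,\frac{g(D)}{f_\theta(D)}.
$$
For fixed data $x$, the estimate is correct for at most one structure, so $\sum_\theta W(\theta,x)\le 2M-1$. Hence
$$
\langle R\rangle=\frac1M\int g(x)\sum_\theta W(\theta,x)\,dx\le 2-\frac1M .
$$
For a randomized estimator, this holds for each value of its random seed and therefore on average. We also have $\langle\log W\rangle\ge(1-\epsilon)\log M$. Eq. 4 and Jensen's inequality now give
$$
(1-\epsilon)\log M-\frac{nF}{2}\;\le\;\langle\log R\rangle\;\le\;\log\langle R\rangle\;\le\;\log\Big(2-\frac1M\Big). \tag{5}
$$
This is Eq. 1. Changing the base rescales all its terms equally, and $\log(2-1/M)<1$ in base $e$ and in base $2$, so Eq. 2 follows. ∎

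### A.2 Proof of Thm. 3.1

*Proof.* A Kullback–Leibler divergence is non-negative and vanishes exactly when its two distributions agree. Thus $TC(X|Z)+TC(Z)=0$ is equivalent to
$$
f(x,z)=\prod_{j}f(z_j)\prod_{i}f(x_i\mid z). \tag{6}
$$
Every NGLF model also satisfies Eq. 6, so we may assume it in both directions.

Fix $i$. By joint Gaussianity, the law of $X_i$ given $Z=z$ is $\mathcal N(w\cdot z,\sigma^2)$ for some $w\in\mathbb R^m$ and $\sigma>0$. Bayes' rule gives
$$
\log f(z\mid x_i)=\sum_j\log f(z_j)-\frac{(x_i-w\cdot z)^2}{2\sigma^2}+c(x_i),
$$
where $c(x_i)$ does not depend on $z$. This is a quadratic polynomial in $z$, and the conditional density factorizes exactly when the polynomial has no cross terms. For $j<k$, the coefficient of $z_jz_k$ is $-w_jw_k/\sigma^2$, whatever the value of $x_i$.

Hence $TC(Z|X_i)=0$ if and only if $w$ has at most one nonzero entry, that is, if and only if $f(x_i\mid z)=f(x_i\mid z_{pa(i)})$ for some index $pa(i)$. Given Eq. 6, requiring this for every $i$ is the definition of an NGLF model. ∎
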